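\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\n}{\mathbf{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\operatorname{av}_s}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proofof}[1]{\par\bigskip\noindent{\bf Proof of #1}\par\smallskip\noindent\ignorespaces}{\hfill$\square$\par}
\numberwithin{equation}{section}

\begin{document}
\title{Estimation of Surface Integrals on Level Sets:\\ A Short Proof along Normal Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Qiao obtained rates of convergence and normal limits for three kernel estimators of a surface integral on a density level set. We give a short proof that treats the three together. On each normal line of the true level set, each estimator is a one-dimensional average up to the cosine of a small angle. The resulting error is quadratic, and its mean is bounded by pointwise mean squared errors. The argument does not use the reach or curvature of the estimated level set, and it does not differentiate the map between the two level sets. It also covers estimated integrands. In that case we show that the normal limit stated for the tube estimator needs a further condition on the width of the tube.
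\end{abstract}

\section{Introduction}
Let $f$ be a density on $\R^d$, $d\geq2$, and let $\M=f^{-1}(c)$ be its level set at some $c>0$. With $\Hs$ denoting $(d-1)$-dimensional Hausdorff measure, the quantity to be estimated is
\[
\lambda(f,g)=\int_{f^{-1}(c)}g\,d\Hs .
\]
From independent observations $X_1,\dots,X_n$ with density $f$, form
\[
\wh f(p)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{p-X_i}{h}\Big),\qquad \wh\M=\wh f^{-1}(c).
\]
Qiao (2018) studied the plug-in estimator $\lambda(\wh f,g)$ and two volume integrals,
\[
\lambda^*_{\epsilon_n}(\wh f,g)=\frac1{2\epsilon_n}\int_{\{|\wh f-c|\leq\epsilon_n\}}g\,\|\nabla\wh f\|\,dp,
\qquad
\lambda^\dagger_{\epsilon_n}(\wh f,g)=\frac1{2\epsilon_n}\int_{\wh\M\oplus\epsilon_n}g\,dp,
\]
where $A\oplus\epsilon$ is the set of points within distance $\epsilon$ of $A$. We write $\wt\lambda_{\epsilon_n}$ for any of the three, with $\epsilon_n=0$ standing for the plug-in estimator. The main theorem of that paper, its Theorem 2.1, gives their rate of convergence and normal limit for known $g$. Known integrands are also the subject of the journal version (Qiao, 2021). Our comparisons refer to the arXiv version, whose Theorem 3.1 treats estimated integrands as well.

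Qiao's proof bounds the reach of the estimated level sets and deduces from Chazal et al.\ (2007) that $\wh\M$ is a normal graph over $\M$. It then expands the height of this graph, the gradient of the height, and a Gram determinant in charts. A quadratic remainder is referred to a combinatorial moment calculation, and two further arguments deal with $\lambda^*_{\epsilon_n}$ and $\lambda^\dagger_{\epsilon_n}$. We avoid these steps by observing that the tilt of $\wh\M$ enters each estimator only through the cosine of the angle between the true and estimated normals. For $\lambda$ and $\lambda^*_{\epsilon_n}$ this follows by projecting onto $\M$. For $\lambda^\dagger_{\epsilon_n}$ it follows from Rolle's theorem. The cosine equals one to second order, so what remains is Taylor's formula in one variable.

Several ingredients are borrowed. Normal coordinates are classical (Gray, 2004), and related constructions appear in level set estimation in Mason and Polonik (2009) and Chen et al.\ (2017). The first-order formula for the height of $\wh\M$, and the computation of the variance on tangent planes, are in Qiao (2018). That tilt changes area only quadratically is the idea behind the excess in geometric measure theory (see Maggi, 2012). Among related results, Doss and Weng (2018, Lemma B.5) bound the error of plug-in surface integrals. Chen and Gao (2025) compute the pathwise derivative of such integrals and prove minimax lower bounds. We know of no earlier proof of the full theorem other than Qiao's.

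Section~\ref{known} states the main theorem and three lemmas. Section~\ref{unknown} concerns estimated integrands and is not needed for the main theorem. A brief discussion follows, and all proofs are in Section~\ref{proofs}.

\subsection{Notation and normal coordinates}
The letter $C$ and the constants in $O(\cdot)$ are nonrandom and do not depend on $n$ or on the points involved. ``With high probability'' means with probability tending to one. Partial derivatives are written $f^{(\beta)}$. Near $\M$ put
\[
\n=\frac{\nabla f}{\|\nabla f\|},\qquad G=\mathbf I_d-\n\n^T,\qquad S=\frac{G\,\nabla^2f\,G}{\|\nabla f\|},\qquad H=\frac{\operatorname{tr}S}{d-1}.
\]
Thus $S$ is the shape operator and $H$ the mean curvature. Replacing $f$ by $\wh f$ defines $\wh\n$ and $\wh H$. For $x\in\M$ let $T_{x,t}=\{v\in\R^d:\n(x)^Tv=t\}$ and $\zeta_x(t)=x+t\n(x)$.

Under the assumptions below, $\M$ is a compact $C^2$ hypersurface. By the tubular neighborhood theorem, for small $r>0$ the map $(x,t)\mapsto\zeta_x(t)$ is a $C^1$ diffeomorphism from $\M\times[-r,r]$ onto $U=\M\oplus r$. Its differential is $(v,a)\mapsto(\mathbf I_d+tS(x))v+a\n(x)$, with Jacobian $J(x,t)=\det(\mathbf I_d+tS(x))>0$. We set $\pi(\zeta_x(t))=x$. For an integrable function $b$ on $U$, changing variables gives
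\begin{equation}\label{tube}
\int_Ub\,dp=\int_\M\int_{-r}^rb_x(t)\,dt\,d\Hs(x),\qquad\text{where } b_x(t):=b(\zeta_x(t))J(x,t).
\end{equation}
Finally, $\av$ denotes the average over $s\in[-\epsilon_n,\epsilon_n]$, or evaluation at $s=0$ if $\epsilon_n=0$, and
\[
\langle F\rangle=\int_\M\av F(x,s)\,d\Hs(x).
\]

\subsection{Assumptions and comments}
\begin{itemize}
\item[(K)] $K$ is a compactly supported $C^2$ kernel of order $\nu\geq2$. In particular, $\int K=1$ and the moments of $K$ of orders $1,\dots,\nu-1$ vanish.
\item[(F1)] For some $\delta_0,\epsilon_0>0$, on $\mathcal I=\{|f-c|\leq2\delta_0\}$ the density is $C^\nu$ and $\|\nabla f\|>\epsilon_0$.
\item[(H)] $h\to0$ and $nh^{d+4}/\log n\to\infty$.
\end{itemize}
These are the assumptions listed in Qiao (2018). Like that paper, we work throughout in the following setting.
\begin{itemize}
\item[(L)] $\M$ is compact, $\mathcal I$ is a neighborhood of $\M$, and for every $r>0$ there is $\delta>0$ such that $\{|\wh f-c|\leq\delta\}\subset\M\oplus r$ with high probability.
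\end{itemize}

\noindent{\bf Comments.}
1. Qiao uses (L) without listing it, in Section 1.2 and in the Hausdorff distance bound in the proof of Lemma 2.1 there. We make it explicit because (F1) says nothing about $f$ outside $\mathcal I$. If $f$ jumped over $[c-2\delta_0,c+2\delta_0]$ along a distant sphere, $\wh\M$ would have an extra sheet and the estimators would be inconsistent.

2. Condition (L) is automatic when $f$ is uniformly continuous. Such a density vanishes at infinity, so $\M$ is compact and $|f-c|$ is bounded away from zero outside $\M\oplus r$. Moreover $\sup_{\R^d}|\wh f-f|\to0$ almost surely. Devroye and Wagner (1980) prove this for uniformly continuous $f$ when the kernel is a continuous, compactly supported density, $h\to0$ and $nh^d/\log n\to\infty$. Apply their result to the normalized positive and negative parts of $K$.

3. From now on $r$ is so small that $\M\oplus3r\subset\mathcal I$ and $\n(x)^T\nabla f(\zeta_x(t))\geq\epsilon_0$ for all $x\in\M$ and $|t|\leq r$.

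\section{Estimation with a known integrand}\label{known}
Define
\[
w_g=\frac{\n^T\nabla g+(d-1)Hg}{\|\nabla f\|},\qquad
R_K(x)=\int_\R\Big(\int_{T_{x,t}}K\,d\Hs\Big)^2dt,
\]
\[
\mu=-\frac1{\nu!}\int_\M w_g\Big[\int_{\R^d}(-v)^{\otimes\nu}K(v)\,dv\Big]^T\nabla^{\otimes\nu}f\,d\Hs,\qquad
\sigma^2=c\,\lambda(f,w_g^2R_K).
\]
Let $\wh w_g$ be $w_g$ computed from $\wh f$. For spherically symmetric $K$, the function $R_K$ is a constant $R(K)$.

\begin{theorem}[Qiao, 2018, Theorem 2.1]\label{main}
Assume (K), (F1) and (H). Let $g$ have a Lipschitz gradient near $\M$, let $\epsilon_n\to0$, and put $D_n=\wt\lambda_{\epsilon_n}(\wh f,g)-\lambda(f,g)$.

\smallskip\noindent(i) We have
\[
D_n=O_p\Big(\frac1{nh^{d+2}}+h^\nu+\frac1{\sqrt{nh}}+\epsilon_n^2\Big).
\]
(ii) If $nh^{2d+3}\to\infty$, $nh^{1+2\nu}\to\gamma\in[0,\infty)$ and $\sqrt{nh}\,\epsilon_n^2\to0$, then
\[
\sqrt{nh}\,D_n\to_D\mathscr N(\sqrt\gamma\,\mu,\sigma^2).
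\]
(iii) In the setting of (ii), let $\gamma=0$ and $\sigma^2>0$, and let $K$ be spherically symmetric and $C^3$. For $0\leq\tau_n\to0$ put $\wh\sigma^2=cR(K)\wt\lambda_{\tau_n}(\wh f,\wh w_g^2)$, using any of the three estimators. Then
\[
\sqrt{nh}\,D_n/\wh\sigma\to_D\mathscr N(0,1).
\]
\end{theorem}

\begin{remark}{\em
a) The original statement asks for slightly more: $g\in C^2$, and in (iii) $K\in C^4$ and $\tau_n=O(h)$.

b) Qiao's formula for $\mu$ has $v^{\otimes\nu}$ in place of $(-v)^{\otimes\nu}$. The two agree for even $\nu$, and hence for symmetric kernels. Our sign comes from $\E\wh f(p)=\int K(v)f(p-hv)\,dv$.}
\end{remark}

\subsection{Reduction to normal lines}
We measure the estimation error at a point $p\in U$ by
\[
\theta(p)=|u(p)|+\|\nabla u(p)\|+1/n,\qquad\text{where } u=\wh f-f.
\]

\begin{lemma}\label{kernel}
Under (K), (F1) and (H), we have $\sup_U\E\theta^2=O\big((nh^{d+2})^{-1}+h^{2\nu-2}\big)$ and $\sup_U\theta=o_p(1)$. With high probability,
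\begin{equation}\label{lip}
\|\nabla\wh f(q)-\nabla f(p)\|\leq C\big(\theta(p)+\|q-p\|\big)\qquad\text{for all }p,q\in U.
\end{equation}
\end{lemma}

The next lemma puts the three estimators into a common form. Its error terms involve $\theta$ only on the fixed surface $\M$, which is why no logarithms appear in the rate.

\begin{lemma}\label{lines}
Assume (K), (F1), (H) and $\epsilon_n\to0$. With high probability the following holds. For all $x\in\M$ and $|s|\leq\epsilon_n$, the equation $\wh f(\zeta_x(t))=c+s$ has exactly one root $t_s(x)\in[-r,r]$, and
\begin{equation}\label{root}
t_s(x)=\frac{s-u(x)}{\|\nabla f(x)\|}+O\big(\theta(x)^2+\epsilon_n^2\big).
\end{equation}
Put $\wh t=t_s(x)$ for $\lambda$ and $\lambda^*_{\epsilon_n}$, and $\wh t=t_0(x)+s$ for $\lambda^\dagger_{\epsilon_n}$. Then, simultaneously for all continuous $b$ on $U$,
\begin{equation}\label{repr}
\big|\wt\lambda_{\epsilon_n}(\wh f,b)-\langle b_x(\wh t\,)\rangle\big|\leq C\sup_U|b|\,\big(\lambda(f,\theta^2)+\epsilon_n^2\big).
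\end{equation}
\end{lemma}

\subsection{The linear term}
Theorem~\ref{main} needs the following lemma only for $L_n(x,v)=L(x,v)=w_g(x)K(v)$. The general form has the same proof and is used in Section~\ref{unknown}.

\begin{lemma}\label{clt}
Assume (F1), $h\to0$ and $nh\to\infty$. Let $L_n(x,v)$ be continuous on $\M\times\R^d$, vanish for $\|v\|$ larger than a fixed $r_0$, and converge uniformly to $L$. Put $\xi_n(p)=h^{-d}\int_\M L_n(x,(x-p)/h)\,d\Hs(x)$. Then $\sqrt{h/n}\,\sum_{i=1}^n[\xi_n(X_i)-\E\xi_n(X_i)]\to_D\mathscr N(0,V(L))$, where
\[
V(L)=c\int_\M\int_\R\Big(\int_{T_{x,t}}L(x,v)\,d\Hs(v)\Big)^2dt\,d\Hs(x).
\]
\end{lemma}

\section{Estimation with an unknown integrand}\label{unknown}
Let $d_{f,1}=\nabla f$, let $d_{f,2}$ be the vector of distinct second partial derivatives, and let $d_f=(d_{f,1},d_{f,2})$. Following Qiao (2018), consider
\[
g=\phi(d_f)=\wt\phi(d_{f,1})P(d_{f,2}),\qquad \wh g=\phi(d_{\wh f}),
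\]
where $P$ is a monomial of degree $Q\geq0$. Put $l=1$ if $Q=0$ and $l=2$ otherwise. Put $m=1$ if $Q\leq1$ and $m=2$ otherwise. We add two assumptions.
\begin{itemize}
\item[(P)] $\wt\phi$ has bounded first and second derivatives on a neighborhood of $\nabla f(\M)$.
\item[(F2)] $f$ is $C^{\nu+l}$ on $\mathcal I$.
\end{itemize}
Let $\nabla_1\phi$ and $\nabla_2\phi$ be the gradients in the two blocks of variables. For a unit vector $e$ put
\[
\Psi(e,a)=\int_\R\Big(\int_{\{v:\,e^Tv=t\}}a^Td_{K,l}\,d\Hs\Big)^2dt,\qquad
\sigma_l^2=c\,\lambda\big(f,\Psi(\n,\nabla_l\phi(d_f))\big).
\]
Let $\wh\sigma_l^2$ be $\sigma_l^2$ computed from $\wh f$.

\begin{theorem}\label{second}
Assume (K), (F1), (F2), (H), (P), $K\in C^4$ and $\epsilon_n\to0$. Put $\wh D_n=\wt\lambda_{\epsilon_n}(\wh f,\wh g)-\lambda(f,g)$. Then
\begin{equation}\label{rate2}
\wh D_n=O_p\Big(\frac1{\sqrt{nh^{1+2l}}}+\frac1{nh^{d+2m}}+h^\nu+\epsilon_n^2\Big).
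\end{equation}
Suppose also that $nh^{2d+4m-2l-1}\to\infty$, $nh^{2\nu+2l+1}\to0$, $\sqrt{nh^{1+2l}}\,\epsilon_n^2\to0$ and $\epsilon_n=o(h)$. Then $\sqrt{nh^{1+2l}}\,\wh D_n\to_D\mathscr N(0,\sigma_l^2)$. If $\sigma_l^2>0$, then also $\sqrt{nh^{1+2l}}\,\wh D_n/\wh\sigma_l\to_D\mathscr N(0,1)$.
\end{theorem}

This is Theorem 3.1 of Qiao (2018), with a weaker (P) and with the condition $\epsilon_n=o(h)$ added for the normal limits. The added condition is void for the plug-in estimator. It follows from the other conditions whenever $nh^{5+2l}\to\infty$, which is the case if $d\geq5$, or if $d\geq3$ and $Q\neq1$. In general it cannot be omitted.

\begin{proposition}\label{counter}
Let $f$ be the standard normal density on $\R^2$, $0<c<1/(2\pi)$ and $g=\|\nabla f\|^2$. Let $K\in C^4$ satisfy (K) with $\nu=2$, and let $\epsilon_n=h=n^{-2/13}$. All conditions of Theorem~\ref{second} other than $\epsilon_n=o(h)$ hold, but for $\lambda^\dagger_{\epsilon_n}$ the limit law of $\sqrt{nh^3}\,\wh D_n$ has variance strictly smaller than $\sigma_1^2$.
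\end{proposition}

\section{Discussion}
The proof of Lemma~\ref{lines} is deterministic. It uses only that the relevant level sets of $\wh f$ lie in $U$, that $\theta$ is small, and (\ref{lip}). The expansion (\ref{expansion}) below therefore holds for any $C^1$ estimator with these properties. We have not revisited the U-statistic estimator or the Euler characteristic results of Qiao (2018).

\section{Proofs}\label{proofs}

\begin{proofof}{Lemma~\ref{kernel}}
Let $|\beta|=k$ and $Z=\wh f^{(\beta)}-\E\wh f^{(\beta)}$. Suppose that $K\in C^k$ and that $f$ is $C^j$ on $\mathcal I$, with $j\geq k$. Uniformly on $\M\oplus2r$, the usual bias and variance bounds are
\begin{equation}\label{mse}
\E u^{(\beta)}=O\big(h^{\min(\nu,\,j-k)}\big),\qquad \E Z^2=O\big(1/(nh^{d+2k})\big).
\end{equation}
The first is Taylor's formula in $\E\wh f^{(\beta)}(p)=\int K(v)f^{(\beta)}(p-hv)\,dv$. The second holds because $K^{(\beta)}((p-X_1)/h)$ is bounded and is nonzero with probability $O(h^d)$. With $k=0,1$ they give the bound on $\E\theta^2$.

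We claim that if $K\in C^{k+1}$, then
\begin{equation}\label{sup}
\sup_U|Z|=o_p(h^{2-k}),\qquad \sup_{p,q\in U}\frac{|Z(p)-Z(q)|}{\|p-q\|+1/n}=o_p(h^{1-k}).
\end{equation}
Fix $p\neq q$ in $U$, and let $Y_i$ be either
\[
K^{(\beta)}\Big(\frac{p-X_i}h\Big)\qquad\text{or}\qquad
\frac h{\|p-q\|}\Big[K^{(\beta)}\Big(\frac{p-X_i}h\Big)-K^{(\beta)}\Big(\frac{q-X_i}h\Big)\Big].
\]
In both cases $|Y_i|\leq C$ and $\E Y_i^2\leq Ch^d$. For fixed $\eta\in(0,1)$, Bernstein's inequality gives
\[
\mathbb P\Big(\Big|\sum_i(Y_i-\E Y_i)\Big|>\eta nh^{d+2}\Big)\leq2\exp(-\eta^2nh^{d+4}/C).
\]
By (H) this decays faster than any power of $n$. A union bound proves (\ref{sup}) on an $n^{-2}$-net of $U$. Since $Z$ has Lipschitz constant at most $Ch^{-d-k-1}\leq Cnh^{3-k}$, leaving the net costs $O(h^{3-k}/n)$. The claim follows.

Now (\ref{mse}) and (\ref{sup}) with $k=0,1$ give $\sup_U\theta=o_p(1)$. By (\ref{mse}) with $k=1,2$, the function $\E\nabla\wh f$ is Lipschitz on $U$, uniformly in $n$. Hence, by (\ref{sup}) with $k=1$, with high probability $\|\nabla\wh f(q)-\nabla\wh f(p)\|\leq C(\|q-p\|+1/n)$ on $U$. Adding $\|\nabla u(p)\|$ gives (\ref{lip}).
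\end{proofof}

\begin{proofof}{Lemma~\ref{lines}}
Write $\epsilon=\epsilon_n$ and $\rho=\theta(x)+\epsilon$. We work on the event that (\ref{lip}) holds, that $\{|\wh f-c|\leq\epsilon\}\subset U$, and that $\sup_U\theta+\epsilon$ is below a sufficiently small constant. By (\ref{lip}), every point $q$ within distance $O(\rho)$ of $x\in\M$ satisfies
\begin{equation}\label{cos}
\nabla\wh f(q)=\nabla f(x)+O(\rho),\qquad
\n(x)^T\wh\n(q)=1-\tfrac12\|\wh\n(q)-\n(x)\|^2=1+O(\rho^2).
\end{equation}

On $[-r,r]$ the function $t\mapsto\wh f(\zeta_x(t))$ has derivative at least $\epsilon_0/2$, and its value at $0$ is $c+u(x)$. So the root $t_s=t_s(x)$ exists, is unique, and is $O(\rho)$. The mean value theorem and (\ref{cos}) give $s-u(x)=t_s\,(\|\nabla f(x)\|+O(\rho))$, which proves (\ref{root}).

\smallskip{\em The estimators $\lambda$ and $\lambda^*_\epsilon$.} We have just shown that $\pi$ maps the hypersurface $\wh f^{-1}(c+s)$ bijectively onto $\M$. At $q=\zeta_x(t_s)$, the differential of $\pi$ is the orthogonal projection onto $T_{x,0}$ followed by $(\mathbf I_d+t_sS(x))^{-1}$. Orthogonal projection between hyperplanes multiplies area by the cosine of the angle between their normals. Thus $\pi$ has Jacobian $\n(x)^T\wh\n(q)/J(x,t_s)$ on the hypersurface, and
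\[
\int_{\wh f^{-1}(c+s)}b\,d\Hs=\int_\M\frac{b_x(t_s)}{\n(x)^T\wh\n(\zeta_x(t_s))}\,d\Hs(x).
\]
The left side is $\lambda(\wh f,b)$ when $s=0$. By the coarea formula, its average over $s$ is $\lambda^*_\epsilon(\wh f,b)$. In both cases (\ref{cos}) gives (\ref{repr}).

\smallskip{\em The estimator $\lambda^\dagger_\epsilon$.} The tube $\wh\M\oplus\epsilon$ lies in $U$, because $t_0$ and $\epsilon$ are small. Its section $A_x=\{t\in[-r,r]:\zeta_x(t)\in\wh\M\oplus\epsilon\}$ contains $[t_0-\epsilon,t_0+\epsilon]$.

Conversely, let $t\in A_x$. Put $p=\zeta_x(t)$ and $y=\zeta_x(t_0)$, and choose $z\in\wh\M$ with $\|p-z\|\leq\epsilon$. Then $|\wh f(p)-c|\leq C\epsilon$, so $|t-t_0|\leq C\epsilon$, and both $y$ and $z$ are within $O(\rho)$ of $x$. Since $\wh f(y)=\wh f(z)$, Rolle's theorem gives a point $q$ of the segment $[y,z]$ with $\wh\n(q)^T(z-y)=0$. Therefore
\[
|t-t_0|\;\n(x)^T\wh\n(q)=|\wh\n(q)^T(p-y)|=|\wh\n(q)^T(p-z)|\leq\epsilon,
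\]
and (\ref{cos}) yields $|t-t_0|\leq\epsilon(1+C\rho^2)$. So $A_x$ differs from $[t_0-\epsilon,t_0+\epsilon]$ by a set of length $O(\epsilon\rho^2)$. By (\ref{tube}), $\lambda^\dagger_\epsilon(\wh f,b)=\int_\M(2\epsilon)^{-1}\int_{A_x}b_x(t)\,dt\,d\Hs(x)$, and (\ref{repr}) follows.
\end{proofof}

\begin{proofof}{Lemma~\ref{clt}}
A ball of radius $r_0h$ meets $\M$ in a set of measure $O(h^{d-1})$. Hence $|\xi_n|\leq C/h$. As $\xi_n$ vanishes outside $\M\oplus r_0h$, we also have $\E\xi_n(X_1)=O(1)$. For fixed $x\in\M$ and $t\in\R$,
\[
h\,\xi_n(\zeta_x(-ht))=\int_{(\M-x)/h}L_n\big(x+hv,\,v+t\n(x)\big)\,d\Hs(v)\longrightarrow\int_{T_{x,t}}L(x,v)\,d\Hs(v).
\]
Indeed, in any fixed ball, $(\M-x)/h$ is eventually the graph over $T_{x,0}$ of a function that tends to zero in $C^1$. Since $f_x(-ht)\to c$, formula (\ref{tube}) and bounded convergence give
\[
h\,\E\xi_n(X_1)^2=\int_\M\int_{-r_0}^{r_0}\big[h\,\xi_n(\zeta_x(-ht))\big]^2f_x(-ht)\,dt\,d\Hs(x)\longrightarrow V(L).
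\]
So the variance of the normalized sum tends to $V(L)$. Its terms are bounded by $C/\sqrt{nh}\to0$, and Lindeberg's theorem applies. If $V(L)=0$, use Chebyshev's inequality instead.
\end{proofof}

\begin{proofof}{Theorem~\ref{main}}
Take $r$ so small that $\nabla g$ is Lipschitz on $U$. Since $J(x,t)=1+t(d-1)H(x)+O(t^2)$, we have
\[
g_x(t)=g(x)+t\,\|\nabla f(x)\|\,w_g(x)+O(t^2).
\]
By (\ref{root}), $\wh t=O(\theta(x)+\epsilon_n)$ and $\av\wh t=-u(x)/\|\nabla f(x)\|+O(\theta(x)^2+\epsilon_n^2)$ for all three estimators, because $\av s=0$. Substituting in (\ref{repr}), we obtain with high probability
\begin{equation}\label{expansion}
\big|D_n+\lambda(f,w_gu)\big|\leq C\big(\lambda(f,\theta^2)+\epsilon_n^2\big)=O_p\Big(\frac1{nh^{d+2}}+h^{2\nu-2}+\epsilon_n^2\Big).
\end{equation}
The last step is Lemma~\ref{kernel} and Markov's inequality.

Taylor's formula in $\E\wh f(p)=\int K(v)f(p-hv)\,dv$ gives $-\lambda(f,w_g\E u)=h^\nu(\mu+o(1))$. Lemma~\ref{clt} with $L_n(x,v)=w_g(x)K(v)$ gives $\sqrt{nh}\,\lambda(f,w_g(u-\E u))\to_D\mathscr N(0,\sigma^2)$. Since $2\nu-2\geq\nu$, this proves (i).

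The conditions of (ii) force $2\nu+1>2d+3$, so $\nu>2$ and $\sqrt{nh}\,h^{2\nu-2}\to0$. The right side of (\ref{expansion}) is therefore $o_p(1/\sqrt{nh})$, which proves (ii).

For (iii), let $b$ and $\wh b$ be continuous on $U$, with $b$ fixed. From (\ref{repr}) and $\sup|\wh t\,|=o_p(1)$ we get
\begin{equation}\label{cons}
\sup_U|\wh b-b|=o_p(1)\quad\Longrightarrow\quad\wt\lambda_{\tau_n}(\wh f,\wh b)=\lambda(f,b)+o_p(1).
\end{equation}
As $K\in C^3$ and $\nu>2$, (\ref{mse}) and (\ref{sup}) show that $\nabla u$ and $\nabla^2u$ are $o_p(1)$ uniformly on $U$. So (\ref{cons}) applies to $\wh b=\wh w_g^2$, and $\wh\sigma^2\to\sigma^2$ in probability. Slutsky's lemma gives (iii).
\end{proofof}

\begin{proofof}{Theorem~\ref{second}}
Shrink $r$ so that $\nabla f(\M\oplus2r)$ lies in the interior of the neighborhood in (P). Then $g$ has a Lipschitz gradient on $U$. By Theorem~\ref{main}(i), $D_n$ obeys the bound (\ref{rate2}) and is negligible for the normal limit. It remains to study $\wh D_n-D_n=\wt\lambda_{\epsilon_n}(\wh f,b)$, where $b=\wh g-g$. Put
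\[
\Theta=h^{-1}|u|+\|\nabla u\|+h^{2-m}\|\nabla^2u\|+1/(nh).
\]
Then $\theta\leq\Theta$, and (\ref{mse}) gives $\sup_U\E\Theta^2=O((nh^{d+2m})^{-1}+h^\nu)$.

By (\ref{mse}) and (\ref{sup}), $\sup_U\|d_u\|=o_p(1)$. With high probability the third derivatives of $\wh f$ are $O(1/h)$ and, when $Q\geq1$, have increments $O(h^{-2}(\|p-q\|+1/n))$. The chain rule then gives
\begin{equation}\label{bbounds}
|b_x|\leq C,\qquad|b_x'|\leq C/h,\qquad|b_x'(t)-b_x'(t')|\leq Ch^{-2}(|t-t'|+1/n).
\end{equation}

{\em Step 1: expansion at nonrandom points.} Define $\bar t$ like $\wh t$, with $f$ in place of $\wh f$, and put $y=\zeta_x(\bar t\,)$. Let $z=y$ for $\lambda$ and $\lambda^*_{\epsilon_n}$. Let $z=x$ for $\lambda^\dagger_{\epsilon_n}$, in which case $\bar t=s$. In all cases $\Delta=\wh t-\bar t$ solves $\wh f(z+\Delta\n(x))=f(z)$. Hence $|\Delta|\leq C|u(z)|$. The mean value theorem and (\ref{lip}) give $\Delta=-\kappa u(z)+O(|u(z)|\theta(z))$, where $\kappa=1/(\n(x)^T\nabla f(z))$. Since $|u|+1/n\leq h\Theta$, (\ref{bbounds}) implies
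\begin{equation}\label{shift}
b_x(\wh t\,)=b_x(\bar t\,)-\kappa\,u(z)\,b_x'(\bar t\,)+O(\Theta(z)^2).
\end{equation}
Next expand $\wt\phi$ and $P$ about $d_f$. Recalling that $P$ is affine when $m=1$, we find
\begin{align*}
b&=\nabla\phi(d_f)^Td_u+(\nabla\wt\phi^{\,T}d_{u,1})(\nabla P^Td_{u,2})+O(\Theta^2),\\
\partial_jb&=\nabla\phi(d_f)^T\partial_jd_u+[\nabla\phi(d_{\wh f})-\nabla\phi(d_f)]^T\partial_jd_{\wh f}
=\nabla_2\phi(d_f)^T\partial_jd_{u,2}+O(\Theta/h).
\end{align*}
For the last equality, note that $d_u=O(\Theta/h)$. The two blocks of the bracket are $O(\Theta/h)$ and $O(\Theta)$, and they multiply terms of size $O(1)$ and $O(1/h)$, respectively. Also $b=O(\Theta/h)$. Insert these expansions, evaluated at $y$, into (\ref{shift}). The total error is $O(\Theta(y)^2+\Theta(z)^2)$. As $y$ and $z$ are nonrandom, (\ref{repr}) and Markov's inequality give
\begin{equation}\label{decomp}
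\wt\lambda_{\epsilon_n}(\wh f,b)=\Lambda+\sum B+O_p\Big(\frac1{nh^{d+2m}}+h^\nu+\epsilon_n^2\Big),\qquad
\Lambda=\big\langle J(x,\bar t\,)\,\nabla\phi(d_f(y))^Td_u(y)\big\rangle .
\end{equation}
The sum is empty if $Q=0$. Otherwise it has finitely many terms
\[
B=\big\langle a(x,s)\,u^{(\alpha)}(y')\,u^{(\beta)}(y)\big\rangle,\qquad|\alpha|\leq1,\quad|\alpha|+|\beta|=3,
\]
with $a$ bounded and nonrandom. Either $y'=y$, or else $y'=x$, $y=\zeta_x(s)$ and $a$ is uniformly Lipschitz in $s$.

\smallskip{\em Step 2: means.} By (\ref{mse}) and (F2), $\E\Lambda=O(h^\nu)$ and $\E u^{(\alpha)}(y')\,\E u^{(\beta)}(y)=O(h^\nu)$. A change of variables gives
\[
\operatorname{Cov}\big(u^{(\alpha)}(y'),u^{(\beta)}(y)\big)=\frac{f(y')\,\Gamma((y-y')/h)+O(h)}{nh^{d+3}},\qquad
\Gamma(w)=\int K^{(\alpha)}(v)K^{(\beta)}(v+w)\,dv.
\]
Up to sign, $\Gamma$ is a third derivative of the even function $w\mapsto\int K(v)K(v+w)\,dv$. So it is odd and compactly supported. If $y'=y$, the term with $\Gamma$ vanishes. Otherwise $f(y')=c$ and
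\[
\av\big[a(x,s)\Gamma(s\n(x)/h)\big]=\av\big[(a(x,s)-a(x,0))\Gamma(s\n(x)/h)\big]=O(h).
\]
In both cases $\E B=O((nh^{d+2})^{-1}+h^\nu)$.

\smallskip{\em Step 3: variances.} By Minkowski's inequality it suffices to bound the variances uniformly for fixed $s$. Let $K$ vanish outside the ball of radius $r_0$. Let $\omega(p)$ be the measure of the set of $x\in\M$ for which $y$ or $x$ is within $r_0h$ of $p$. Since $x=\pi(y)$ and $\pi$ is Lipschitz, $\omega\leq Ch^{d-1}$. Fubini's theorem gives $\E\omega(X_1)\leq Ch^d$, so $\E\omega(X_1)^2\leq Ch^{2d-1}$. The contribution of $X_i$ to $\Lambda$ is at most $C\omega(X_i)/(nh^{d+l})$ in absolute value. Hence $\operatorname{Var}\Lambda=O(1/(nh^{1+2l}))$.

For $B$ we use the Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that $\operatorname{Var}B\leq\sum_i\E(B-B_i)^2$ whenever each $B_i$ is a square integrable function of the sample without $X_i$. Let $k_i=(nh^d)^{-1}K((\cdot-X_i)/h)$, and let $B_i$ be $B$ with $u$ replaced by $u_i=u-k_i$. The integrand of $B-B_i$ is
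\[
a\,\big[k_i^{(\alpha)}(y')\,u^{(\beta)}(y)+u_i^{(\alpha)}(y')\,k_i^{(\beta)}(y)\big].
\]
Derivatives of $k_i$ of order $j\leq3$ are $O(1/(nh^{d+j}))$. By this, (\ref{mse}) and (H), those of $u_i$ and $u$ have $L^2$ norm $O(h^{2-j})$ conditionally on $X_i$. So $B-B_i$ has conditional $L^2$ norm at most $C\omega(X_i)/(nh^{d+1})$, and $\operatorname{Var}B=O(1/(nh^3))$. This completes the proof of (\ref{rate2}).

\smallskip{\em Step 4: the limit.} The terms $B$ occur only when $l=2$. Thus the three rate conditions in the theorem, together with (\ref{decomp}) and Steps 2 and 3, give
\begin{equation}\label{linear}
\wh D_n=\Lambda-\E\Lambda+o_p\big(1/\sqrt{nh^{1+2l}}\big).
\end{equation}
Moreover $h^l(\Lambda-\E\Lambda)=n^{-1}\sum_i[\xi_n(X_i)-\E\xi_n(X_i)]$, where $\xi_n$ is built from
\begin{equation}\label{Ln}
L_n(x,v)=\av\Big[J(x,\bar t\,)\sum_{j=1}^lh^{l-j}\,\nabla_j\phi(d_f(y))^Td_{K,j}\big(v+\bar t\,\n(x)/h\big)\Big].
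\end{equation}
We now use $\bar t=O(\epsilon_n)=o(h)$. It implies that $L_n(x,v)\to\nabla_l\phi(d_f(x))^Td_{K,l}(v)$ uniformly, so Lemma~\ref{clt} gives the limit $\mathscr N(0,\sigma_l^2)$. Finally, $\Psi$ is continuous and $\sup_U\|d_u\|=o_p(1)$. Hence (\ref{cons}) shows that $\wh\sigma_l^2\to\sigma_l^2$ in probability.
\end{proofof}

\begin{proofof}{Proposition~\ref{counter}}
Here $l=m=1$, and the conditions hold because $nh^6=n^{1/13}$ and $nh^7=n^{-1/13}$. Equations (\ref{linear}) and (\ref{Ln}) did not use $\epsilon_n=o(h)$. Now $L_n(x,v)$ converges uniformly to $L(x,v)=\int_{-1}^1\nabla f(x)^T\nabla K(v+a\n(x))\,da$. Put
\[
\psi_x(t)=\int_{T_{x,t}}2\nabla f(x)^T\nabla K\,d\Hs=2\|\nabla f(x)\|\,\frac d{dt}\int_{T_{x,t}}K\,d\Hs.
\]
This function is not identically zero, since $K$ has compact support and integral one. We have $\sigma_1^2=c\int_\M\int_\R\psi_x(t)^2\,dt\,d\Hs(x)$. By Lemma~\ref{clt}, the actual limit variance $V(L)$ is the same expression with $\psi_x(t)$ replaced by $\frac12\int_{-1}^1\psi_x(t+a)\,da$. This averaging multiplies the Fourier transform of $\psi_x$ by $(\sin w)/w$, whose modulus is less than one for $w\neq0$. Plancherel's theorem gives $V(L)<\sigma_1^2$.
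\end{proofof}

\section*{References}
\begin{description}
\itemsep0em
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, Oxford.
\item Chazal, F., Lieutier, A. and Rossignac, J. (2007). Normal-map between normal-compatible manifolds. {\em Internat. J. Comput. Geom. Appl.} {\bf 17} 403--421.
\item Chen, X. and Gao, W.Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. {\em arXiv: 2507.12673}, version of March 2026.
\item Chen, Y.-C., Genovese, C.R. and Wasserman, L. (2017). Density level sets: asymptotics, inference, and visualization. {\em J. Amer. Statist. Assoc.} {\bf 112} 1684--1696.
\item Devroye, L.P. and Wagner, T.J. (1980). The strong uniform consistency of kernel density estimates. In {\em Multivariate Analysis V} (ed. P.R. Krishnaiah) 59--77. North-Holland, Amsterdam.
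\item Doss, C.R. and Weng, G. (2018). Bandwidth selection for kernel density estimators of multivariate level sets and highest density regions. {\em arXiv: 1806.00731}.
\item Gray, A. (2004). {\em Tubes}, 2nd ed. Birkh\"auser, Basel.
\item Maggi, F. (2012). {\em Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, Cambridge.
\item Mason, D.M. and Polonik, W. (2009). Asymptotic normality of plug-in level set estimates. {\em Ann. Appl. Probab.} {\bf 19} 1108--1142.
\item Qiao, W. (2018). Nonparametric estimation of surface integrals on level sets. {\em arXiv: 1804.03601}, version of April 2019.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. {\em Bernoulli} {\bf 27} 155--191.
\end{description}
\end{document}
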